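\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage[semicolon]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\step}[1]{\medskip \noindent \textbf{#1} \\}

\title{Optimal completions determine a regular inconsistency index up to ordinal equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
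\maketitle

\begin{small}
\noindent
``\emph{Choosing the most suitable inconsistency index is of considerable importance} [\dots]''\footnote{~Source: \citet[Section~4]{Brunelli2017}.}
\end{small}

\begin{abstract}
\noindent
The missing entries of a pairwise comparison matrix are often estimated by minimising an inconsistency index. Saaty's index and the geometric inconsistency index rank matrices differently, yet they are known to give the same estimates for at most four alternatives. We show that such an agreement cannot persist in a broad class of indices. An index is called regular if it satisfies three well-known axioms, is analytic with a non-zero Hessian at the matrix of ones, and ranks matrices in the same way after all alternatives are cloned equally many times. Two regular indices are proven to have the same optimal completions if and only if they are ordinally equivalent. Otherwise, a single missing comparison separates them for every sufficiently large number of alternatives. For a fixed order $n \geq 5$, equal completions force a functional relation near the matrix of ones up to an error of degree $(n-1)(n-2)/2$, even without the cloning property. We also characterise the connected incomplete matrices on which all convex, scale and transposition invariant regular indices agree. They include every connected matrix of order at most four.

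\medskip \noindent
\textit{Keywords}: Analytic Hierarchy Process (AHP); axiomatic approach; incomplete pairwise comparisons; inconsistency index; optimal completion

\medskip \noindent
\textbf{\emph{MSC} class}: 15A83, 90B50, 91B08

\medskip \noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

Pairwise comparisons provided by a decision-maker are rarely consistent. Therefore, the Analytic Hierarchy Process \citep{Saaty1977} and related methods rely on an \emph{inconsistency index}, which measures how far the judgements contradict each other. The best known ones are the eigenvalue-based index of Saaty and the geometric inconsistency index \citep{CrawfordWilliams1985, Aguaron2003}, but many others are in use \citep{Brunelli2018}.

Two lines of research try to bring order to this variety. \citet{BrunelliFedrizzi2015} and \citet{Brunelli2017} formulate axioms that an index should satisfy. Other studies ask which indices are really different: \citet{BrunelliCritchFedrizzi2013} prove that some of them are proportional, and \citet{Cavallo2020} examines functional relations and rank correlations between them.

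The choice of the index has direct consequences if some comparisons are missing, since these are usually filled in by minimising inconsistency \citep{KoczkodajHermanOrlowski1999, ShiraishiObataDaigo1998, BozokiFulopRonyai2010}. One might take it for granted that different objective functions have different minimisers. This is false. \citet{CsatoAgostonBozoki2024} prove that Saaty's index and the geometric index give the same completion of every connected incomplete matrix of order four, although neither is a function of the other. They find a counterexample of order five, and ask whether the coincidence extends to a third index, as well as which incomplete matrices admit a single reasonable completion. Completion methods have been compared numerically by \citet{TekileBrunelliFedrizzi2023}. However, we are not aware of any general theorem on when two indices lead to the same completions, and none is reported in the recent survey of \citet{CsatoBozoki2026}.

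The current paper solves this problem for \emph{regular} indices. These satisfy the first three axioms of \citet{BrunelliFedrizzi2015}, are analytic with a non-zero Hessian at the matrix of ones, and keep their ranking of matrices if every alternative is replaced by the same number of clones. The class contains the two indices above, as well as those of \citet{PelaezLamata2003} and \citet{WuXu2012}. It does not contain non-differentiable indices such as that of \citet{Koczkodaj1993}. There are three results.
\begin{itemize}
\item
Two regular indices have the same optimal completions if and only if they rank the complete matrices of each order in the same way (Theorem~\ref{Theo1}). Thus, the rule for filling in one missing entry, known for all orders, reveals the whole inconsistency ranking. In particular, no essentially new regular index reproduces the eigenvalue or the logarithmic least squares completion.
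\item
All convex, scale and transposition invariant regular indices agree on a given connected incomplete matrix if and only if its least squares residuals satisfy a symmetry condition (Theorem~\ref{Theo2}). The condition always holds up to order four, which explains the known coincidence and extends it to this entire class.
\item
For any fixed $n \geq 5$, the distance between two completions near the matrix of ones reflects exactly how far the indices are from being functionally dependent, up to degree $(n-1)(n-2)/2$ in their Taylor expansions (Theorem~\ref{Theo3}). This bound cannot be raised above $n(n-1)$. As a consequence, the four indices mentioned give pairwise different completions for every $n \geq 5$.
\end{itemize}

The core of the proof concerns polynomials whose normal derivative vanishes on each hyperplane of an arrangement. For reflection arrangements, these are the quasi-invariants of multiplicity one \citep{ChalykhVeselov1990, FeiginVeselov2002}. The arrangement defined by pairwise comparisons is a reflection arrangement for $n=4$, but not for $n \geq 5$, and we show that it has no non-trivial quasi-invariants of low degree in the latter case. We also use standard facts on homomorphism densities \citep{Lovasz2012}, and the sufficiency part of Theorem~\ref{Theo2} rests on the idea of symmetric criticality \citep{Palais1979}. Cloning appears in \citet[Remark~1]{CsatoAgostonBozoki2024} as a way to enlarge a counterexample.

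Section~\ref{Sec2} introduces the setting. The results are stated and proven in Section~\ref{Sec3}, and Section~\ref{Sec4} concludes.

\section{Basic mathematical definitions} \label{Sec2}

The number of alternatives, also called the order of the matrix, is $n \geq 3$ throughout.

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive matrix $\mathbf{A} = [a_{ij}]$ of order $n$ is a \emph{pairwise comparison matrix} if $a_{ji} = 1/a_{ij}$ for all $i,j$. It is \emph{consistent} if $a_{ik} = a_{ij} a_{jk}$ for all $i,j,k$. In an \emph{incomplete} pairwise comparison matrix, some off-diagonal pairs $a_{ij}, a_{ji}$ are missing. It is \emph{connected} if the known comparisons form a connected graph on the alternatives.
\end{definition}

We identify a complete matrix $\mathbf{A}$ with $X = [\log a_{ij}]$. These matrices form the space $\cS_n$ of skew-symmetric matrices, with inner product $\ip{X}{Y} = \sum_{i<j} x_{ij} y_{ij}$. The matrix of ones corresponds to $X = 0$, and all $O(\cdot)$ terms refer to a neighbourhood of this point. Let $E_{ij} \in \cS_n$ have $1$ in position $(i,j)$, $-1$ in position $(j,i)$, and zeros elsewhere. The derivative in direction $v$ is denoted by $\partial_v$, and $\partial_{ij}$ stands for $\partial_{E_{ij}}$.

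The consistent matrices form the subspace $\{ [p_i - p_j] : p \in \mathbb{R}^n \}$, spanned by the $n$ matrices $\sum_{j \neq i} E_{ij}$. Its orthogonal complement $\cZ_n$ consists of the matrices with zero row sums \citep{Barzilai1998}, and has dimension
\[
D_n = (n-1)(n-2)/2.
\]
The orthogonal projection $\Pi$ onto $\cZ_n$ gives the logarithmic least squares residuals:
\begin{equation} \label{eq_Pi}
(\Pi X)_{ij} = x_{ij} - \frac{1}{n} \sum_{k} x_{ik} + \frac{1}{n} \sum_{k} x_{jk}.
\end{equation}
Put $Q(X) = \nm{\Pi X}^2$, so that $\partial_{ij} Q(X) = 2 (\Pi X)_{ij}$.

Finally, $X^{[m]} \in \cS_{mn}$ is obtained by replacing each alternative with $m$ clones, that is, each entry of $X$ with a constant $m \times m$ block. By \eqref{eq_Pi}, cloning commutes with $\Pi$, and $Q(X^{[m]}) = m^2 Q(X)$.

\begin{definition}
\emph{Inconsistency index and optimal completion}:
An \emph{inconsistency index} $I$ is a real function on $\bigcup_{n \geq 3} \cS_n$. An \emph{$I$-optimal completion} of an incomplete matrix is a global minimiser of $I$ among the complete matrices that contain its known entries.
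\end{definition}

\begin{definition}
\emph{Ordinal equivalence}:
Indices $I$ and $J$ are \emph{ordinally equivalent} if $I(X) \leq I(Y) \iff J(X) \leq J(Y)$ for all $n \geq 3$ and all $X,Y \in \cS_n$.
\end{definition}

\begin{definition}
\emph{Regular index}:
An index $I$ is \emph{regular} if, for all $n \geq 3$ and $X,Y \in \cS_n$:
\begin{itemize}
\item[(R1)] $I(X) \geq 0$, with equality if and only if $X$ is consistent;
\item[(R2)] $I(X)$ does not change if the alternatives are permuted;
\item[(R3)] $I(bX) \geq I(X)$ for all $b \geq 1$;
\item[(R4)] $I$ is real analytic on $\cS_n$, and its Hessian at $0$ is not zero;
\item[(R5)] $I(X) \leq I(Y) \iff I(X^{[m]}) \leq I(Y^{[m]})$ for all $m \geq 1$.
\end{itemize}
\end{definition}

Conditions (R1)--(R3) are the first three axioms of \citet{BrunelliFedrizzi2015}, with the minimal value normalised to zero. Condition (R5) does not require the values of $I$ to be comparable across different orders.

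\begin{definition}
\emph{Standard index}:
A regular index $I$ is \emph{standard} if it is convex on each $\cS_n$, \emph{scale invariant}, that is, $I(X) = I(\Pi X)$, and \emph{transposition invariant}, that is, $I(-X) = I(X)$.
\end{definition}

These three additional properties are not assumed in Theorems~\ref{Theo1} and \ref{Theo3}.

\begin{example} \label{Examp1}
Let $Z = [z_{ij}] = \Pi X$. Up to increasing affine transformations that depend only on $n$, the geometric index and the indices of \citet{WuXu2012}, \citet{Saaty1977}, and \citet{PelaezLamata2003} are
\begin{align*}
GCI(X) & = Q(X), & WX(X) & = \sum_{i<j} (2 \cosh z_{ij} - 2), \\
CI(X) & = n \left( \lambda_{\max}(\mathbf{A}) - n \right), & PL(X) & = \sum_{i<j<k} \left( 2 \cosh (x_{ij} + x_{jk} + x_{ki}) - 2 \right).
\end{align*}
The $GCI$- and $CI$-optimal completions are the logarithmic least squares and the eigenvalue completions, respectively. The index $PL$ is proportional to the coefficient of the characteristic polynomial used by \citet{ShiraishiObataDaigo1998}, see \citet{BrunelliCritchFedrizzi2013}.

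All four indices are standard. Cloning multiplies $PL$ by $m^3$ and the others by $m^2$, while (R3) follows from (R1) and convexity. The remaining properties are immediate except for $CI$. This index satisfies (R1) by \citet{Saaty1977}, is convex by \citet{Kingman1961}, and is analytic because $\lambda = \lambda_{\max}$ is a simple eigenvalue. Similarity and transposition preserve $\lambda$, which gives the invariances.

To find its Hessian, write $[e^{z_{ij}}] = \mathbf{1} \mathbf{1}^\top + M$. For small $Z$, the eigenvalue equation gives $\lambda = \sum_{k \geq 0} \lambda^{-k} \mathbf{1}^\top M^k \mathbf{1}$. Let $q_i = \sum_j z_{ij}^2$. The $i$th row sum and the $i$th column sum of $M$ are both $q_i/2 + O(\nm{Z}^3)$, and $\mathbf{1}^\top M \mathbf{1} = WX(X)$. Hence
\begin{equation} \label{eq_CI}
CI(X) = Q + \frac{1}{12} \sum_{i<j} z_{ij}^4 + \frac{1}{4n} \sum_i q_i^2 - \frac{Q^2}{n^2} + O(\nm{X}^5).
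\end{equation}
\end{example}

If only one comparison is missing, it can be assumed to be $a_{12}$ due to (R2). Such an incomplete matrix is described by a matrix $Y \in \cS_n$ with $y_{12} = 0$, and its completions are $Y + t E_{12}$, $t \in \mathbb{R}$.

\begin{lemma} \label{Lemma1}
Let $I$ satisfy (R1)--(R4) on $\cS_n$. Then $I(X) = a Q(X) + O(\nm{X}^3)$ with $a > 0$. For all sufficiently small $Y$ with $y_{12} = 0$, the function $t \mapsto I(Y + t E_{12})$ has a unique global minimiser $\tau_I(Y)$. The function $\tau_I$ is analytic, $\tau_I(0) = 0$, and the hypersurface $\Sigma_I = \{ Y + \tau_I(Y) E_{12} \}$ is tangent at $0$ to the hyperplane $(\Pi X)_{12} = 0$.
\end{lemma}

\begin{proof}
By (R1), the gradient at $0$ vanishes, and the Hessian form $\mathcal{H}$ is positive semidefinite with all consistent matrices in its kernel. For distinct $i,j,k,l$, (R2) shows that $\mathcal{H}(E_{ij},E_{ij}) = a_0$ and $\mathcal{H}(E_{ij},E_{ik}) = a_1$ do not depend on the indices. Swapping $i$ and $j$ shows that $\mathcal{H}(E_{ij},E_{kl}) = 0$. As $\sum_{k \neq i} E_{ik}$ is consistent, $a_0 + (n-2) a_1 = 0$. Thus, $\mathcal{H}$ is determined up to a factor. The same applies to $Q$, so the first claim follows from (R4).

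Choose $\eta > 0$ such that $\partial_{12}^2 I (Y + t E_{12}) > 0$ if $\nm{Y}, |t| \leq \eta$. Since $I(\pm \eta E_{12}) > 0$, there are $\varepsilon > 0$ and $0 < \delta < \eta$ such that $I(Y \pm \eta E_{12}) > \varepsilon > I(Y)$ whenever $\nm{Y} \leq \delta$. For these $Y$ and $|t| \geq \eta$, (R3) with $b = |t| / \eta$ implies
\[
I(Y + t E_{12}) \geq I(Y/b \pm \eta E_{12}) > \varepsilon.
\]
The global minimum is therefore attained only in $(-\eta, \eta)$, where the function is strictly convex. The rest follows by applying the implicit function theorem to $\partial_{12} I(X) = 2a (\Pi X)_{12} + O(\nm{X}^2)$.
\end{proof}

The next tool connects different orders. Let $H$ be a directed multigraph without loops and isolated vertices, with vertex set $V(H)$ and arcs $(u_1,v_1), \dots, (u_k,v_k)$. Its \emph{density} in $X \in \cS_n$ is
\[
t_H(X) = n^{-|V(H)|} \sum_{f : V(H) \to \{ 1, \dots, n \}} \; \prod_{l=1}^{k} x_{f(u_l) f(v_l)}.
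\]
It is invariant under permutations, and $t_H(X^{[m]}) = t_H(X)$. The following is the skew-symmetric version of well-known facts \citep[see][]{Lovasz2012}.

\begin{lemma} \label{Lemma2}
Every permutation invariant homogeneous polynomial of degree $k \geq 1$ on $\cS_n$ is a linear combination of densities with $k$ arcs. If such a combination vanishes on $\cS_N$ for some $N \geq 2k$, then it vanishes for every order.
\end{lemma}

\begin{proof}
The average of a monomial over all permutations is a multiple of the sum in $t_H$, restricted to injective maps $f$, for some $H$. By inclusion--exclusion, this is a linear combination of the densities of the quotients of $H$. Quotients with a loop contribute zero because $x_{ii} = 0$.

Reversing an arc changes only the sign of $t_H$. Hence, one orientation can be fixed for each isomorphism class of undirected multigraphs. If an automorphism of the undirected multigraph changes the sign of the monomial $\prod_l x_{u_l v_l}$, then $t_H$ is zero for every order, and can be omitted. Suppose that a non-trivial combination of the remaining densities vanishes on $\cS_N$. Take a multigraph $H$ in it with the most vertices. As $|V(H)| \leq 2k \leq N$, we may assume $V(H) \subseteq \{ 1, \dots, N \}$. The monomial $\prod_l x_{u_l v_l}$ has a non-zero coefficient in $t_H$. It does not occur in any other density of the combination, since a map producing it would be an isomorphism. This is a contradiction.
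\end{proof}

\section{The main results} \label{Sec3}

Ordinally equivalent indices obviously have the same optimal completions. Our main result is a strong form of the converse.

\begin{theorem} \label{Theo1}
Two regular indices $I$ and $J$ have the same optimal completions for all incomplete pairwise comparison matrices if and only if they are ordinally equivalent.

If they are not ordinally equivalent, then there is an $n_0$ with the following property for every $n \geq n_0$. For almost all incomplete matrices of order $n$ with exactly one missing comparison and with known entries sufficiently close to one, the $I$- and $J$-optimal completions are unique and different.
\end{theorem}

The proof is given in Section~\ref{Sec34}. We proceed from small matrices to large ones.

\subsection{When the choice of the index does not matter} \label{Sec31}

Let $\Gamma$ be the finite group of the maps $X \mapsto [\varepsilon x_{\sigma(i) \sigma(j)}]$ on $\cS_n$, where $\sigma$ is a permutation and $\varepsilon = \pm 1$. They relabel the alternatives and possibly reverse all preferences. These maps are orthogonal and preserve every standard index.

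\begin{theorem} \label{Theo2}
Let $\mathbf{A}$ be a connected incomplete pairwise comparison matrix of order $n$, let $X$ be its logarithmic least squares completion, and let $Z = \Pi X$. Denote by $\Gamma_Z$ the set of elements of $\Gamma$ that fix $Z$.

Every standard index has a unique optimal completion of $\mathbf{A}$. It is the same for all standard indices if and only if each $W \in \cZ_n$ fixed by $\Gamma_Z$ is zero in all missing positions.
\end{theorem}

\begin{proof}
A standard index $I$ is convex on $\cZ_n$ with the unique minimiser $0$, so its sublevel sets in $\cZ_n$ are bounded. Since $\mathbf{A}$ is connected, $\Pi$ is injective on the affine space of completions. Hence, an optimal completion exists. If there were two, $I$ would be constant on a segment and, by analyticity, on a whole line, contradicting boundedness.

By convexity, $X$ is $I$-optimal if and only if the gradient $\nabla I(X) = \nabla I(Z)$ is zero in all missing positions. In particular, $Z$ is zero there. The gradient lies in $\cZ_n$ by scale invariance, and it is fixed by $\Gamma_Z$. This proves sufficiency.

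For necessity, let $W \in \cZ_n$ be fixed by $\Gamma_Z$ and non-zero in a missing position. It is enough to construct a standard index with $\nabla I(Z) = 2Z/n^2 + \varepsilon W$ for some $\varepsilon > 0$.

The entrywise map $\tanh$ is injective and commutes with $\Gamma$. Hence, $T = \tanh Z$ is fixed exactly by $\Gamma_Z$, and $W' = [w_{ij} \cosh^2 z_{ij}]$ is fixed by $\Gamma_Z$, too. Consider the polynomial
\[
p_0(Y) = \ip{W'}{Y - T} \prod_{T' \in \Gamma T \setminus \{ T \}} \frac{\nm{Y - T'}^2}{\nm{T - T'}^2}.
\]
Its gradient is $W'$ at $T$, and zero at the other points of the orbit $\Gamma T$. Therefore, $p = |\Gamma_Z|^{-1} \sum_{g \in \Gamma} \left( p_0 \circ g - p_0(0) \right)$ is $\Gamma$-invariant, $p(0) = 0$, and $\nabla p(T) = W'$. By Lemma~\ref{Lemma2}, $p$ is a linear combination of densities with an even number of arcs. This expression defines $p$ for every order $N$. Put
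\[
I(Y) = Q(Y)/N^2 + \varepsilon \, p (\tanh \Pi Y) \qquad \text{for } Y \in \cS_N.
\]
This index is analytic, scale invariant, and unchanged by permutation, transposition and cloning. By the chain rule, it has the required gradient at $Z$.

The function $\tanh$ and its first two derivatives are bounded. Thus, the second derivative of $t_H \circ \tanh$ in a direction $\Delta = [\Delta_{ij}]$ is bounded in absolute value by a constant times a sum, over pairs of arcs, of the averages of $|\Delta_{f(u_l) f(v_l)} \Delta_{f(u_{l'}) f(v_{l'})}|$ over $f$. By the Cauchy--Schwarz inequality, each average is at most $2 \nm{\Delta}^2 / N^2$. Consequently, for a small $\varepsilon > 0$ independent of $N$, the Hessian of $I$ is positive definite everywhere on $\cZ_N$. As $I$ is even and $I(0) = 0$, convexity, (R1), (R3), and (R4) follow.
\end{proof}

\begin{corollary} \label{Cor1}
For connected incomplete matrices of order at most four, the optimal completion of every standard index is the logarithmic least squares completion.
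\end{corollary}

\begin{proof}
Take any missing comparison and label it $a_{12}$, so $z_{12} = 0$. If $n = 3$, then $Z = 0$, which is fixed by $Y \mapsto -Y$. If $n = 4$, the zero row sums give $z_{14} = -z_{13}$ and $z_{24} = -z_{23}$. Then $Z$ is fixed by swapping alternatives $3$ and $4$ and reversing all preferences. In both cases, any $W$ fixed by $\Gamma_Z$ satisfies $w_{12} = -w_{12}$.
\end{proof}

The case $I = CI$ is Theorem~1 of \citet{CsatoAgostonBozoki2024}, obtained there by symbolic computation. On the other hand, if $\Gamma_Z$ is trivial and $a_{ij}$ is missing, then $W = \Pi E_{ij}$ violates the condition of Theorem~\ref{Theo2}. Hence, agreement among all standard indices always comes from a symmetry of the residuals.

\subsection{Polynomials that are stationary at every least squares completion} \label{Sec32}

Let $n \geq 5$ and $c = 1/(n-2) \leq 1/3$. Consider the unit vectors $r_{ij} = \Pi E_{ij} / \nm{\Pi E_{ij}}$. According to \eqref{eq_Pi}, for distinct $i,j,k,l$,
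\begin{equation} \label{eq_Gram}
r_{ji} = -r_{ij}, \qquad \ip{r_{ij}}{r_{ik}} = -c, \qquad \ip{r_{ij}}{r_{kl}} = 0.
\end{equation}
List the $D_n$ vectors $r_{ij}$ with $i < j \leq n-1$ as
\[
r_{12}, \; r_{13}, \; r_{23}, \; r_{14}, \; r_{24}, \; r_{34}, \; r_{15}, \; \dots
\]
They form a basis of $\cZ_n$, because a consistent matrix with a zero last row is zero. Let $F_m$ be the set of the first $m$ vectors, and $U_m$ its span. Each vector except for the first is non-orthogonal to an earlier one.

A homogeneous polynomial $P$ on $U_m$ is called \emph{$F_m$-quasi-invariant} if $\partial_r P(x) = 0$ whenever $r \in F_m$ and $\ip{x}{r} = 0$. Changing the sign of a vector $r$ does not affect this property. A homogeneous polynomial of degree $k$ is \emph{radial} if it equals $\gamma \nm{x}^k$ for a constant $\gamma$, which has to be zero for odd $k$. Radial polynomials are quasi-invariant. We show that there are no others of low degree.

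\begin{lemma} \label{Lemma3}
If an $F_m$-quasi-invariant $P$ of positive degree satisfies $\partial_w P \equiv 0$ for a non-zero $w \in U_m$, then $P = 0$.
\end{lemma}

\begin{proof}
Take $r \in F_m$ with $\ip{w}{r} \neq 0$. The polynomial $\partial_r P$ vanishes on $r^\perp$ and is invariant under translations along $w$, hence $\partial_r P \equiv 0$. Now the argument can be repeated with $r$ in the role of $w$. Any two vectors of $F_m$ are joined by a chain of non-orthogonal vectors, so all derivatives of $P$ vanish.
\end{proof}

\begin{lemma} \label{Lemma4}
Let $B$ be a homogeneous polynomial of degree $k \geq 4$ on a Euclidean space of dimension at least three. Let $f,g$ be linearly independent and non-orthogonal. Assume that $\partial_f B$ is a polynomial in $\ip{x}{f}$ and $\nm{x}^2$, and $\partial_g B$ is a polynomial in $\ip{x}{g}$ and $\nm{x}^2$. Then $\partial_f (B - B_0) = \partial_g (B - B_0) = 0$ for a radial polynomial $B_0$ of degree $k$.
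\end{lemma}

\begin{proof}
The functions $s = \ip{x}{f}$, $t = \ip{x}{g}$, and $\rho = \nm{x}^2$ are algebraically independent. Write $\partial_f B = a(s,\rho)$, $\partial_g B = b(t,\rho)$, and $\kappa = \ip{f}{g} \neq 0$. With subscripts denoting partial derivatives, the equality of the mixed derivatives reads
\begin{equation} \label{eq_mixed}
\kappa a_s + 2 t a_\rho = \kappa b_t + 2 s b_\rho.
\end{equation}
Differentiation with respect to $s$ and $t$ gives $a_{s \rho} = b_{t \rho}$. Both sides thus depend only on $\rho$. By homogeneity, they are zero for odd $k$ and a multiple of $\rho^{k/2-2}$ for even $k$. The polynomial $\nm{x}^k$ contributes $k(k/2-1) \rho^{k/2-2} \neq 0$ to them. After subtracting a radial polynomial from $B$, we may therefore assume $a_{s \rho} = b_{t \rho} = 0$, that is,
\[
a = \alpha_1 s^{k-1} + \alpha_2 \rho^{(k-1)/2}, \qquad b = \beta_1 t^{k-1} + \beta_2 \rho^{(k-1)/2},
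\]
where $\alpha_2 = \beta_2 = 0$ if $k$ is even. Equation~\eqref{eq_mixed} becomes
\[
\kappa \alpha_1 s^{k-2} + \alpha_2 t \rho^{(k-3)/2} = \kappa \beta_1 t^{k-2} + \beta_2 s \rho^{(k-3)/2}.
\]
The monomials are distinct as $k \geq 4$, so $a = b = 0$.
\end{proof}

\begin{proposition} \label{Prop1}
Let $n \geq 5$ and $4 \leq m \leq D_n$. Every $F_m$-quasi-invariant of degree less than $m$ is radial.
\end{proposition}

\begin{proof}
The proof is by induction on $m$.

\step{Step 1: The case $m = 4$}
A linear quasi-invariant is clearly zero. If $P(x) = \ip{Mx}{x}$ is quasi-invariant with $M$ symmetric, then each $r \in F_4$ is an eigenvector of $M$. Non-orthogonal eigenvectors have the same eigenvalue, so $M$ is scalar and $P$ is radial.

Let $P(x) = L(x,x,x)$ be a cubic quasi-invariant, where $L$ is symmetric and trilinear. By polarisation, $L(r,x,y) = 0$ if $r \in \pm F_4$ and $x,y \perp r$. Take $r,s,t \in \pm F_4$, and substitute $x = s - \ip{r}{s} r$ and $y = t - \ip{r}{t} r$:
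\begin{equation} \label{eq_cubic1}
L(r,s,t) = \ip{r}{s} L(r,r,t) + \ip{r}{t} L(r,r,s) - \ip{r}{s} \ip{r}{t} P(r).
\end{equation}
Let $s \neq \pm r$ and $\gamma = \ip{r}{s}$. Using \eqref{eq_cubic1} with $t = s$, and then with the roles of $r$ and $s$ exchanged, we get
\begin{equation} \label{eq_cubic2}
(1 - 4 \gamma^2) L(r,r,s) = - \gamma^2 \left( P(s) + 2 \gamma P(r) \right).
\end{equation}
Here $1 - 4 \gamma^2 \neq 0$ because $|\gamma| \leq 1/3$. If the three inner products of distinct $r,s,t$ are all equal to $\gamma = \pm c$, then \eqref{eq_cubic1} and \eqref{eq_cubic2} give
\[
(1 - 4 \gamma^2) L(r,s,t) = - \gamma^2 \left( P(r) + \gamma P(s) + \gamma P(t) \right).
\]
The left-hand side is symmetric in $r,s,t$, hence $P(r) = P(s) = P(t)$.

By \eqref{eq_Gram}, this applies to $r_{12}, r_{13}, r_{14}$ with $\gamma = -c$, and to $r_{12}, r_{23}, r_{31}$ with $\gamma = c$. Since $P(r_{31}) = -P(r_{13})$, the polynomial $P$ vanishes at all four vectors of $F_4$. Now \eqref{eq_cubic2} and \eqref{eq_cubic1} imply $L = 0$.

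\step{Step 2: The position of the next vector}
Assume the claim for some $4 \leq m < D_n$. Let $e$ be the next vector of the list, and $v$ its orthogonal projection onto $U_m$. The pair of alternatives belonging to $e$ intersects at least three earlier pairs: this is seen directly for $r_{24}$ and $r_{34}$, and holds for $r_{ij}$ with $j \geq 5$ since $i$ occurs in $j-2$ pairs within $\{ 1, \dots, j-1 \}$. Two of these three pairs meet it in the same alternative. After changing signs if necessary, we can write $e = r_{ij}$, and the three vectors of $\pm F_m$ as $f = r_{ik}$, $g = r_{il}$, and $h \in \{ r_{ip}, r_{jp} \}$. Note that $\ip{v}{f} = \ip{v}{g} = -c$.

The vectors $v,f,g$ are linearly independent. Otherwise, these inner products would force $v = -(f+g)/(n-3)$. If $h = r_{ip}$, then $\ip{v}{h} > 0 > \ip{e}{h}$. If $h = r_{jp}$, then $h$ is orthogonal to at least one of $f$ and $g$, so $|\ip{v}{h}| \leq c/(n-3) < c = |\ip{e}{h}|$. Both contradict $\ip{v}{h} = \ip{e}{h}$.

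Let $U^\circ = U_m \cap v^\perp$, which has dimension at least three, and denote by $y^\circ$ the projection of $y \in U_m$ onto $U^\circ$. Then $f^\circ$ and $g^\circ$ are linearly independent, and
\[
\ip{f^\circ}{g^\circ} = -c - c^2 / \nm{v}^2 \neq 0.
\]

\step{Step 3: Decomposition of a quasi-invariant}
Write $e = v + \mu u$, where $u \perp U_m$ is a unit vector and $\mu \neq 0$. The points of $U_{m+1}$ are $x = y + su$ with $y \in U_m$. Let $P$ be an $F_{m+1}$-quasi-invariant of degree at most $m$, and expand it in the powers of $s$. Every coefficient is an $F_m$-quasi-invariant polynomial of $y$, and those of degree less than $m$ are radial. As $\nm{y}^2 = \nm{x}^2 - s^2$,
\[
P(x) = \Psi(s, \nm{x}^2) + R(y),
\]
where $\Psi$ is a polynomial, and $R$ is zero or an $F_m$-quasi-invariant of degree $m$. The derivative $\partial_e \nm{x}^2$ vanishes on $e^\perp$. Hence, the condition for $e$ is
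\begin{equation} \label{eq_e}
\mu \Psi_s (s, \nm{x}^2) + \partial_v R(y) = 0 \qquad \text{whenever } s = - \ip{y}{v} / \mu.
\end{equation}
It follows that $\partial_v R$ is a polynomial in $\sigma = \ip{y}{v}$ and $\nm{y}^2 = \nm{y^\circ}^2 + \sigma^2 / \nm{v}^2$. Integration along $v$ gives
\[
R(y) = \Phi(\sigma, \nm{y}^2) + B(y^\circ),
\]
where $\Phi$ is a polynomial, and $B$ is the restriction of $R$ to $U^\circ$.

\step{Step 4: The quasi-invariant is radial}
The quasi-invariance of $R$ with respect to $f$ means that
\begin{equation} \label{eq_f}
-c \, \Phi_\sigma (\sigma, \nm{y}^2) + \partial_{f^\circ} B(y^\circ) = 0 \qquad \text{whenever } \ip{y}{f} = 0.
\end{equation}
On this hyperplane, $y^\circ \in U^\circ$ is arbitrary and $\sigma = \nm{v}^2 \ip{y^\circ}{f^\circ} / c$. Therefore, $\partial_{f^\circ} B$ is a polynomial in $\ip{y^\circ}{f^\circ}$ and $\nm{y^\circ}^2$. The same holds for $g$. By Step~2, Lemma~\ref{Lemma4} can be applied to $B$. After moving a multiple of $\nm{y^\circ}^m$ from $B$ to $\Phi$, we have $\partial_{f^\circ} B = 0$, and \eqref{eq_f} remains valid.

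The functions $\sigma$ and $\nm{y}^2$ are algebraically independent on $U_m \cap f^\perp$, because $v$ is not parallel to $f$. Thus, \eqref{eq_f} implies $\Phi_\sigma \equiv 0$, and $R(y) - B(y^\circ)$ is radial. Then $y \mapsto B(y^\circ)$ is an $F_m$-quasi-invariant that is constant along $v$, so it is zero by Lemma~\ref{Lemma3}.

Consequently, $R$ is radial and can be included in $\Psi$, that is, we may take $R = 0$. As $v \neq 0$, the functions $s$ and $\nm{x}^2$ are algebraically independent on $U_{m+1} \cap e^\perp$. Hence \eqref{eq_e} gives $\Psi_s \equiv 0$, and $P$ is radial.
\end{proof}

\begin{remark}
For $n = 4$, one has $c = 1/2$, and the factor $1 - 4 \gamma^2$ in \eqref{eq_cubic2} vanishes. The twelve vectors $r_{ij}$ then form the root system $A_3$, whose reflections are the symmetries used in Corollary~\ref{Cor1}.
\end{remark}

Since regular indices need not be scale invariant, Proposition~\ref{Prop1} has to be extended from $\cZ_n$ to $\cS_n$. Below, a multiple of $Q^{k/2}$ is understood to be zero if $k$ is odd.

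\begin{proposition} \label{Prop2}
Let $n \geq 5$, and let $P$ be a homogeneous polynomial of degree $k < D_n$ on $\cS_n$. If $\partial_{ij} P(X) = 0$ whenever $i \neq j$ and $(\Pi X)_{ij} = 0$, then $P$ is a multiple of $Q^{k/2}$.
\end{proposition}

\begin{proof}
Write $X = Z + C$, where $Z \in \cZ_n$ and $C$ is consistent. Accordingly, $\partial_{ij} = \partial'_{ij} + \partial''_{ij}$, where $\partial'_{ij}$ is the derivative in direction $\Pi E_{ij}$, and $\partial''_{ij}$ acts only on $C$. Let $P_l$ be the part of $P$ that has degree $l$ in $Z$, with $P_{-1} = P_{k+1} = 0$. Separating the degrees in $Z$, we obtain
\begin{equation} \label{eq_split}
\partial'_{ij} P_{l+1} + \partial''_{ij} P_l = 0 \qquad \text{whenever } z_{ij} = 0.
\end{equation}
Assume $P \neq 0$, and let $l$ be the smallest number with $P_l \neq 0$. By \eqref{eq_split} for $l-1$ and by Proposition~\ref{Prop1} with $m = D_n$, we get $P_l = \nm{Z}^l h(C)$, where $l$ is even and $h$ is homogeneous of degree $k - l$.

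Fix $i$, and choose a non-zero $Z \in \cZ_n$ whose $i$th row is zero. Add the equations \eqref{eq_split} for all $j \neq i$. The matrix $\sum_{j \neq i} E_{ij}$ is consistent, hence $\sum_{j \neq i} \partial'_{ij} = 0$, and the derivative of $h$ in direction $\sum_{j \neq i} E_{ij}$ vanishes. These directions span the consistent matrices. Therefore, $h$ is constant, $l = k$, and $P = P_k$.
\end{proof}

\subsection{A fixed number of at least five alternatives} \label{Sec33}

We say that $I$ and $J$ are \emph{$d$-related on $\cS_n$} if there is a polynomial $\varphi$ such that
\[
J(X) = \varphi(I(X)) + O(\nm{X}^d) \qquad \text{for } X \in \cS_n.
\]
The following observation will be used twice. Suppose that
\begin{equation} \label{eq_lead}
J - \varphi(I) = P + O(\nm{X}^{k+1}),
\end{equation}
where $P$ is homogeneous of degree $k$. This holds for $k = 2$ with $\varphi = 0$, and $P$ is always permutation invariant by (R2). If $P = \gamma Q^{k/2}$, then adding $\gamma (s/a)^{k/2}$ to $\varphi(s)$, with $a$ from Lemma~\ref{Lemma1}, leads to \eqref{eq_lead} for $k+1$. Hence, \emph{$I$ and $J$ are $d$-related if, for each $k < d$, the polynomial $P$ in \eqref{eq_lead} has to be a multiple of $Q^{k/2}$}.

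\begin{theorem} \label{Theo3}
Let $n \geq 5$ and $3 \leq d \leq (n-1)(n-2)/2$, and let $I$ and $J$ satisfy (R1)--(R4) on $\cS_n$. Then
\[
\tau_I(Y) - \tau_J(Y) = O(\nm{Y}^{d-1})
\]
if and only if $I$ and $J$ are $d$-related on $\cS_n$. In particular, if they have the same optimal completions for order $n$, then they are $D_n$-related on $\cS_n$.
\end{theorem}

\begin{proof}
Near $0$, the derivative $\partial_{12}^2 J$ lies between two positive constants, and $\partial_{12} J$ vanishes on $\Sigma_J$. By the mean value theorem, the condition on $\tau_I - \tau_J$ is equivalent to
\begin{equation} \label{eq_onSigma}
\partial_{12} J(X) = O(\nm{X}^{d-1}) \qquad \text{for } X \in \Sigma_I.
\end{equation}
Since $\partial_{12} I$ vanishes on $\Sigma_I$, we have $\partial_{12} J = \partial_{12} (J - \varphi(I))$ there for every polynomial $\varphi$. Thus, \eqref{eq_onSigma} holds if $I$ and $J$ are $d$-related.

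Conversely, assume \eqref{eq_onSigma}, and consider \eqref{eq_lead} with $k < d$. If $(\Pi X)_{12} = 0$, then $\Sigma_I$ contains a curve $\varepsilon X + O(\varepsilon^2)$ by Lemma~\ref{Lemma1}. Along this curve,
\[
\varepsilon^{k-1} \partial_{12} P(X) + O(\varepsilon^k) = O(\varepsilon^{d-1}),
\]
so $\partial_{12} P(X) = 0$. By permutation invariance, the same is true for every pair $i,j$. According to Proposition~\ref{Prop2}, $P$ is a multiple of $Q^{k/2}$.
\end{proof}

For the indices of Example~\ref{Examp1}, the change from complete agreement (Corollary~\ref{Cor1}) to pairwise disagreement takes place exactly at five alternatives.

\begin{corollary} \label{Cor2}
Let $n \geq 5$, and let $I$ and $J$ be two different indices from $GCI$, $WX$, $CI$, and $PL$. Then $\tau_I - \tau_J$ is $O(\nm{Y}^3)$ but not $O(\nm{Y}^4)$. Hence, their optimal completions differ for almost all sufficiently small $Y$.
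\end{corollary}

\begin{proof}
Each index has the form $Q + P_4 + O(\nm{X}^5)$ with a quartic polynomial $P_4$, so any two are $4$-related. If two of them were $5$-related, their quartic terms would differ by a multiple of $Q^2$.

For $l \in \{ 3,4 \}$, let $Z_l = (E_{12} + \dots + E_{l-1,l} + E_{l1}) / \sqrt{l} \in \cZ_n$. Then $Q(Z_l) = 1$, so $P_4(Z_3) - P_4(Z_4)$ would be the same for the two indices. The non-zero triad sums $|x_{ij} + x_{jk} + x_{ki}|$ of $\sqrt{3} Z_3$ are $3$ (once) and $1$ ($3n-9$ times), and those of $2 Z_4$ are $2$ (four times) and $1$ ($4n-16$ times). Together with \eqref{eq_CI}, this gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc} \toprule
Index & $P_4(Z_3)$ & $P_4(Z_4)$ & $144 n \left( P_4(Z_3) - P_4(Z_4) \right)$ \\ \midrule
$GCI$ & $0$ & $0$ & $0$ \\
$WX$ & $\frac{1}{36}$ & $\frac{1}{48}$ & $n$ \\
$CI$ & $\frac{n+12}{36n} - \frac{1}{n^2}$ & $\frac{n+12}{48n} - \frac{1}{n^2}$ & $n + 12$ \\
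$PL$ & $\frac{n+24}{36n}$ & $\frac{n+12}{48n}$ & $n + 60$ \\ \bottomrule
\end{tabular}
\end{center}
The numbers in the last column are distinct. As $D_n \geq 6$, Theorem~\ref{Theo3} applies with $d = 4$ and $d = 5$. Finally, the zero set of a non-zero analytic function on a ball has measure zero.
\end{proof}

The error term in Theorem~\ref{Theo3} cannot be removed.

\begin{lemma} \label{Lemma5}
Let $n \geq 4$. The index $J(X) = Q(X) + \prod_{i<j} (\Pi X)_{ij}^2$ satisfies (R1)--(R4) on $\cS_n$ and has the same optimal completions as $GCI$. However, the two indices rank the matrices of order $n$ differently, and they are not $d$-related for any $d > n(n-1)$.
\end{lemma}

\begin{proof}
Properties (R1)--(R4) are immediate. If $a_{ij}$ is missing, then $(\Pi X)_{ij} = 0$ at every $GCI$-optimal completion $X$. Since $J \geq Q$, with equality at these points, the minimisers are the same. The product is homogeneous of degree $n(n-1)$, and it vanishes at some, but not all, points of the unit sphere of $\cZ_n$. This implies the last two claims.
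\end{proof}

Thus, the quadratic growth of the bound on $d$ in Theorem~\ref{Theo3} is the best possible, and (R5) cannot be omitted from Theorem~\ref{Theo1}.

\subsection{An arbitrary number of alternatives} \label{Sec34}

Two more steps are needed. The first transfers information from a large order to any other, and the second leads from Taylor expansions to arbitrarily inconsistent matrices.

\begin{lemma} \label{Lemma6}
Let $I$ and $J$ be regular and $d \geq 3$. If they are $d$-related on $\cS_N$ for some $N \geq 2d$, then they are $d$-related on $\cS_n$ for every $n \geq 3$.
\end{lemma}

\begin{proof}
Fix an order and a number $m$ of clones. By (R5),
\begin{equation} \label{eq_psi}
I(X^{[m]}) = \psi(I(X)) \qquad \text{and} \qquad J(X^{[m]}) = \chi(J(X))
\end{equation}
for some increasing functions $\psi$ and $\chi$ that vanish at $0$. Near $0$, both are given by convergent power series with a positive linear coefficient. Indeed, take an inconsistent $X$. By Lemma~\ref{Lemma1}, $I(tX) = u^2$ for an analytic local coordinate $u = u(t)$. Then $\psi(u^2) = I(t X^{[m]})$ is an even analytic function of $u$ with a positive quadratic coefficient. The same argument works for $\chi$.

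First, we show that $I$ and $J$ are $d$-related on $\cS_{nN}$. Consider \eqref{eq_lead} on $\cS_{nN}$ with $k < d$. By \eqref{eq_psi} and the assumption, there is a function $\theta$, analytic at $0$, such that
\[
J(X^{[n]}) - \varphi(I(X^{[n]})) = \theta(I(X)) + O(\nm{X}^d) \qquad \text{for } X \in \cS_N.
\]
Hence $\theta(I(X)) = P(X^{[n]}) + O(\nm{X}^{k+1})$. The lowest non-zero Taylor term of $\theta(I(X))$, if any, is a multiple of a power of $Q(X) = Q(X^{[n]})/n^2$. Therefore, $P - \gamma Q^{k/2}$ vanishes at $X^{[n]}$ for all $X \in \cS_N$, with a suitable constant $\gamma$ that is zero for odd $k$. By Lemma~\ref{Lemma2}, this polynomial is a combination of densities with $k$ arcs. Densities are unchanged by cloning, so the combination vanishes on $\cS_N$. Since $N \geq 2k$, it vanishes on $\cS_{nN}$, too. Thus, $P = \gamma Q^{k/2}$, as required.

Second, apply the relation on $\cS_{nN}$ to $X^{[N]}$ with $X \in \cS_n$. With the corresponding functions in \eqref{eq_psi}, this gives $J(X) = (\chi^{-1} \circ \varphi \circ \psi)(I(X)) + O(\nm{X}^d)$. The composite function can be replaced by its Taylor polynomial of degree $d$.
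\end{proof}

\begin{lemma} \label{Lemma7}
If $I$ and $J$ satisfy (R1)--(R4) and are $d$-related on $\cS_n$ for every $d$, then $I(X) \leq I(Y) \iff J(X) \leq J(Y)$ for all $X,Y \in \cS_n$.
\end{lemma}

\begin{proof}
By (R1), we may assume that $X$ and $Y$ are inconsistent. The functions $I(tX)$ and $J(tX)$ are analytic, non-constant, and non-decreasing for $t \geq 0$, hence strictly increasing there. Thus, $J(tX) = \varphi_X(I(tX))$ defines a continuous and strictly increasing function $\varphi_X$ on $[0, m_X)$, where $m_X = \sup_{t \geq 0} I(tX)$. Define $\varphi_Y$ and $m_Y$ analogously. We claim that $\varphi_X = \varphi_Y$ on their common domain.

As $\sqrt{I(tX)}$ extends to an analytic local coordinate at $t = 0$, the function $\varphi_X(u^2)$ is a convergent power series in $u$ for small $u \geq 0$. The same holds for $\varphi_Y(u^2)$. Their difference is $O(u^d)$ for every $d$, so $\varphi_X = \varphi_Y$ near $0$.

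Let $s_0 > 0$ be the supremum of the numbers $s$ such that the two functions agree on $[0,s]$, and suppose that $s_0 < \min \{ m_X, m_Y \}$. Let $I(t_0 X) = s_0$ with $t_0 > 0$. By strict monotonicity, $I(tX) - s_0 = u^p$ for an odd integer $p$ and an analytic local coordinate $u$ at $t_0$. Hence $\varphi_X(s_0 + u^p)$ is analytic at $u = 0$. Similarly, $\varphi_Y(s_0 + u^q)$ is analytic for an odd $q$. Consequently,
\[
\varphi_X(s_0 + w^{pq}) - \varphi_Y(s_0 + w^{pq})
\]
is analytic at $w = 0$. It vanishes for small $w < 0$, thus also for small $w > 0$. This contradicts the choice of $s_0$ and proves the claim.

If $I(X) \leq I(Y)$, then $I(X)$ belongs to both domains, and
\[
J(X) = \varphi_X(I(X)) = \varphi_Y(I(X)) \leq \varphi_Y(I(Y)) = J(Y).
\]
The inequality is strict if $I(X) < I(Y)$, which gives the reverse implication.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
It suffices to prove the second statement. Assume that $I$ and $J$ rank the matrices of some order $n'$ differently. By Lemma~\ref{Lemma7}, they are not $d$-related on $\cS_{n'}$ for some $d \geq 3$. Let $n \geq n_0 = 2d$. By Lemma~\ref{Lemma6}, they are not $d$-related on $\cS_n$ either. Since $n \geq 6$ and $d \leq n/2 \leq D_n$, Theorem~\ref{Theo3} shows that $\tau_I - \tau_J$ is not identically zero near $0$. By Lemma~\ref{Lemma1}, both optimal completions are unique and this difference is analytic on a small ball. Its zero set there has measure zero.
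\end{proof}

\begin{remark}
The threshold $n_0$ has to depend on the two indices. Let $N \geq 3$, and let $H$ be the complete graph on $N+1$ vertices with each edge replaced by two parallel arcs. The index $Q(X)/n^2 + t_H(\Pi X)$ is regular. It is proportional to $GCI$ for $n \leq N$, but ranks the matrices of order $N+1$ differently.
\end{remark}

\begin{remark}
If the two indices in Theorem~\ref{Theo1} are scale invariant and not ordinally equivalent, then the choice between them can change the decision for every $n \geq n_0$. Let the two completions be $X$ and $X + \theta E_{12}$ with $\theta > 0$. Adding a consistent matrix to the known entries shifts both completions by this matrix. In this way, we can arrange that the first row mean of $X$ is below the second by $\theta/n$, and that all other row means are much smaller. Then the row geometric mean method selects alternative $2$ under one index and alternative $1$ under the other.
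\end{remark}

\section{Conclusion} \label{Sec4}

We have studied how much an inconsistency index is constrained by the way it fills in missing comparisons. For connected matrices with at most four alternatives, all standard indices behave identically, so the completions carry no information about the index. From five alternatives onwards, they determine its Taylor expansion at the matrix of ones, up to a reparametrisation, to a degree that grows quadratically with the order. Taken over all orders, they determine the entire ranking induced by a regular index.

Within this class, choosing a completion method and choosing an inconsistency ranking are therefore the same decision. For example, an analyst who accepts the logarithmic least squares completion for every order, and wants it to minimise a regular index, has to rank matrices by the geometric inconsistency index. The eigenvalue completion is tied to Saaty's index in the same way. At the same time, the difference between two completions can be small: for the four indices of Corollary~\ref{Cor2}, it is only of degree three near the matrix of ones.

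Some questions remain open:
\begin{itemize}
\item
Can analyticity be weakened in Theorem~\ref{Theo1}, so that indices such as Koczkodaj's are covered?
\item
What is the largest bound on $d$, between $(n-1)(n-2)/2$ and $n(n-1)$, for which Theorem~\ref{Theo3} is valid?
\item
Which families of comparison graphs with many missing edges suffice to identify a regular index?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aguar\'on and Moreno-Jim\'enez, 2003]{Aguaron2003}
Aguar\'on, J. and Moreno-Jim\'enez, J.~M. (2003). The geometric consistency index: Approximated thresholds. \emph{European Journal of Operational Research}, 147(1):137--145.

\bibitem[Barzilai, 1998]{Barzilai1998}
Barzilai, J. (1998). Consistency measures for pairwise comparison matrices. \emph{Journal of Multi-Criteria Decision Analysis}, 7(3):123--132.

\bibitem[Boz\'oki et~al., 2010]{BozokiFulopRonyai2010}
Boz\'oki, S., F\"ul\"op, J., and R\'onyai, L. (2010). On optimal completion of incomplete pairwise comparison matrices. \emph{Mathematical and Computer Modelling}, 52(1--2):318--333.

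\bibitem[Brunelli, 2017]{Brunelli2017}
Brunelli, M. (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research}, 248:143--161.

\bibitem[Brunelli, 2018]{Brunelli2018}
Brunelli, M. (2018). A survey of inconsistency indices for pairwise comparisons. \emph{International Journal of General Systems}, 47(8):751--771.

\bibitem[Brunelli et~al., 2013]{BrunelliCritchFedrizzi2013}
Brunelli, M., Critch, A., and Fedrizzi, M. (2013). A note on the proportionality between some consistency indices in the AHP. \emph{Applied Mathematics and Computation}, 219(14):7901--7906.

\bibitem[Brunelli and Fedrizzi, 2015]{BrunelliFedrizzi2015}
Brunelli, M. and Fedrizzi, M. (2015). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society}, 66(1):1--15.

\bibitem[Cavallo, 2020]{Cavallo2020}
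Cavallo, B. (2020). Functional relations and Spearman correlation between consistency indices. \emph{Journal of the Operational Research Society}, 71.

\bibitem[Chalykh and Veselov, 1990]{ChalykhVeselov1990}
Chalykh, O.~A. and Veselov, A.~P. (1990). Commutative rings of partial differential operators and Lie algebras. \emph{Communications in Mathematical Physics}, 126(3):597--611.

\bibitem[Crawford and Williams, 1985]{CrawfordWilliams1985}
Crawford, G. and Williams, C. (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o et~al., 2024]{CsatoAgostonBozoki2024}
Csat\'o, L., \'Agoston, K.~Cs., and Boz\'oki, S. (2024). On the coincidence of optimal completions for small pairwise comparison matrices with missing entries. \emph{Annals of Operations Research}, 333:239--247. arXiv:2211.07976.

\bibitem[Csat\'o and Boz\'oki, 2026]{CsatoBozoki2026}
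Csat\'o, L. and Boz\'oki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

\bibitem[Feigin and Veselov, 2002]{FeiginVeselov2002}
Feigin, M. and Veselov, A.~P. (2002). Quasi-invariants of Coxeter groups and $m$-harmonic polynomials. \emph{International Mathematics Research Notices}, 2002(10):521--545.

\bibitem[Kingman, 1961]{Kingman1961}
Kingman, J.~F.~C. (1961). A convexity property of positive matrices. \emph{The Quarterly Journal of Mathematics}, 12(1):283--284.

\bibitem[Koczkodaj, 1993]{Koczkodaj1993}
Koczkodaj, W.~W. (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Koczkodaj et~al., 1999]{KoczkodajHermanOrlowski1999}
Koczkodaj, W.~W., Herman, M.~W., and Orlowski, M. (1999). Managing null entries in pairwise comparisons. \emph{Knowledge and Information Systems}, 1(1):119--125.

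\bibitem[Lov\'asz, 2012]{Lovasz2012}
Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society, Providence.

\bibitem[Palais, 1979]{Palais1979}
Palais, R.~S. (1979). The principle of symmetric criticality. \emph{Communications in Mathematical Physics}, 69(1):19--30.

\bibitem[Pel\'aez and Lamata, 2003]{PelaezLamata2003}
Pel\'aez, J.~I. and Lamata, M.~T. (2003). A new measure of consistency for positive reciprocal matrices. \emph{Computers \& Mathematics with Applications}, 46(12):1839--1845.

\bibitem[Saaty, 1977]{Saaty1977}
Saaty, T.~L. (1977). A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology}, 15(3):234--281.

\bibitem[Shiraishi et~al., 1998]{ShiraishiObataDaigo1998}
Shiraishi, S., Obata, T., and Daigo, M. (1998). Properties of a positive reciprocal matrix and their application to AHP. \emph{Journal of the Operations Research Society of Japan}, 41(3):404--414.

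\bibitem[Tekile et~al., 2023]{TekileBrunelliFedrizzi2023}
Tekile, H.~A., Brunelli, M., and Fedrizzi, M. (2023). A numerical comparative study of completion methods for pairwise comparison matrices. \emph{Operations Research Perspectives}, 10:100272.

\bibitem[Wu and Xu, 2012]{WuXu2012}
Wu, Z. and Xu, J. (2012). A consistency and consensus based decision support model for group decision making with multiplicative preference relations. \emph{Decision Support Systems}, 52(3):757--767.

\end{thebibliography}

\end{document}
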